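\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\QQ{\mathcal{Q}}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Simultaneous uniqueness under linear constraints]{Simultaneous uniqueness in ergodic optimization with linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo and McGoff proved that, once linear constraints have been fixed, a typical objective function has exactly one optimal invariant measure. Their typical set depends on the constraints. We look for one typical set that serves all values $v\in\R^d$ of $d$ constraint integrals at once. For irreducible subshifts of finite type, expanding maps and Axiom A basic sets, with any finite number of H\"older constraints, we prove that a residual and prevalent set of H\"older objectives has a unique optimal measure for \emph{every} $v$ in the relative interior of the rotation set. For an arbitrary system, the same conclusion holds for a residual set of continuous objectives. If arbitrary further constraints are imposed, then for a residual and prevalent set of objectives uniqueness fails only on a set of $v$ of zero $(d-2)$-dimensional Hausdorff measure. Examples on the full shift show that the last two statements are sharp.
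\end{abstract}

\maketitle

\section{Introduction}

A basic principle of ergodic optimization is that a typical function has only one maximizing measure \cite{Je1,Mo2}. Guo and McGoff \cite{GM} have established this principle under arbitrary linear constraints. Let $T$ be a continuous map of a non-empty compact metrizable space $X$, let $M(X,T)$ be its set of invariant Borel probability measures, and write $\mu(\phi)=\int\phi\,d\mu$. A constraint set $\C\subset C(X)$ determines the feasible set
\[
M_\C(X,T)=\{\mu\in M(X,T):\mu(g)=0\text{ for all }g\in\C\},
\]
which we always assume to be non-empty. The uniqueness theorem \cite[Theorem 1.8]{GM} says that $\mu\mapsto\mu(\phi)$ has a single maximizer on $M_\C(X,T)$ for a residual and prevalent set of $\phi\in C(X)$.

Constraints usually come in families. Given $F=(f_1,\dots,f_d)\in C(X)^d$, call $\mu(F)\in\R^d$ the rotation vector of $\mu$, and let $\Rot=\{\mu(F):\mu\in M_\C(X,T)\}$. Each $v\in\Rot$ gives a problem
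\begin{equation}\label{eq:problem}
\max\{\mu(\phi):\mu\in M_\C(X,T),\ \mu(F)=v\},
\end{equation}
whose solution set we denote by $M^*(v;\phi)$. The theorem of Guo and McGoff applies to each $v$ separately, and hence to countably many $v$. In this paper we choose $\phi$ first and let $v$ be arbitrary. The boundary of $\Rot$ must in general be left out.

\begin{example}[Boundary vectors]
Let $T$ be the identity on the unit circle in $\mathbb{C}=\R^2$, let $\C=\varnothing$, and let $F(x)=x^2$. Every continuous $\phi$ satisfies $\phi(x)=\phi(-x)$ for some $x$. Both $\delta_x$ and $\delta_{-x}$ then belong to $M^*(x^2;\phi)$.
\end{example}

Writing $\ri$ for relative interior, we therefore study the exceptional set
\[
N(\phi)=\{v\in\ri\Rot:|M^*(v;\phi)|>1\}.
\]
For a fixed rotation vector, generic uniqueness goes back to Garibaldi and Lopes \cite{GL} and, for Lagrangian systems, to Ma\~n\'e \cite{Ma}; prevalent uniqueness was noted by Motonaga and Shinoda \cite{MS}. The closest earlier result about a whole family is due to Bernard and Contreras \cite{BC}. Translated to our setting, it says that for generic $\phi$ and every $p\in\R^d$ the maximizing measures of $\phi+p\cdot F$ form a set of dimension at most $d$. This does not prevent two of them from having the same rotation vector, and that is what we have to exclude.

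Our main result does so for hyperbolic systems, for every $d$. We say that a Lipschitz map $T$ of a compact metric space $X$ \emph{has a Markov coding} if there are an irreducible subshift of finite type $(\Sigma,\sigma)$, one-sided or two-sided, and a H\"older surjection $\pi:\Sigma\to X$ with $\pi\circ\sigma=T\circ\pi$ and $\sup_x|\pi^{-1}(x)|<\infty$. Examples are irreducible subshifts of finite type, expanding maps of compact connected manifolds, and basic sets of Axiom A diffeomorphisms \cite{Bo1,Bo2}.

\begin{theorem}[H\"older objectives]\label{thm:holder}
Suppose that $(X,T)$ has a Markov coding and that $\C=\varnothing$. Let $E$ be the Banach space of $\gamma$-H\"older functions on $X$, where $0<\gamma\le1$, and let $F\in E^d$. For a residual and prevalent set of $\phi\in E$ the following holds: for every $p\in\R^d$, distinct maximizing measures of $\phi+p\cdot F$ have distinct rotation vectors. In particular, $N(\phi)=\varnothing$.
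\end{theorem}

Thus the ergodic maximizing measures of each $\phi+p\cdot F$ have affinely independent rotation vectors, which refines the bound of \cite{BC}. The theorems on typical periodicity of Contreras \cite{Co} and of Hao, Koval and Li \cite{HKL} concern a single objective. They give no information at the parameters $p$ where several maximizing measures coexist. For locally constant constraints we can include the boundary as well.

\begin{corollary}\label{cor:local}
Let $(X,T)$ be an irreducible subshift of finite type, let $\C=\varnothing$, and let $F$ be locally constant. For a residual and prevalent set of $\gamma$-H\"older functions $\phi$, problem \eqref{eq:problem} has a unique solution for every $v\in\Rot$.
\end{corollary}

Taking indicators of cylinders, we see that for a typical H\"older objective, every stationary distribution on words of any length has exactly one optimal extension to an invariant measure.

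Our next two results place no assumption on the dynamics. As in \cite{GM}, the triple $(X,T,\C)$ has \emph{finite type} if $M_\C(X,T)=M_{\C'}(X,T)$ for some finite $\C'$. This holds whenever $M_\C(X,T)$ is a face of $M(X,T)$, for instance for the joinings of two ergodic measures.

\begin{theorem}[Continuous objectives]\label{thm:cont}
If $(X,T,\C)$ has finite type and $F\in C(X)^d$, then $N(\phi)=\varnothing$ for a residual set of $\phi\in C(X)$.
\end{theorem}

Let $\HH^s$ denote $s$-dimensional Hausdorff measure, so that $\HH^0$ is counting measure.

\begin{theorem}[Arbitrary constraints]\label{thm:general}
Let $(X,T,\C)$ and $F\in C(X)^d$ be arbitrary, and let $E$ be a Fr\'echet space embedded continuously and densely in $C(X)$. For a residual and prevalent set of $\phi\in E$, we have $N(\phi)=\varnothing$ if $d\le2$, and $\HH^{d-2}(N(\phi))=0$ if $d\ge3$.
\end{theorem}

The case $F=0$ is the uniqueness theorem of \cite{GM}. Finally, we show that the exponent $d-2$ cannot be lowered, that Theorem \ref{thm:cont} has no prevalent version for $d\ge3$, and that its finite type hypothesis cannot be dropped.

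\begin{theorem}[Sharpness]\label{thm:sharp}
Let $(X,T)$ be the full shift on two symbols, and let $d\ge3$.
\begin{enumerate}[(i)]
\item Let $\C=\varnothing$, let $F\in C(X)^d$ be such that $\Rot$ has non-empty interior, and let $0<s<d-2$. Then $\{\phi\in C(X):\dim_HN(\phi)\ge s\}$ contains a translate of every compact subset of $C(X)$. Hence its complement is not prevalent.
\item There are $\C\subset C(X)$, $F\in C(X)^d$ and a non-empty open set of $\phi\in C(X)$ on which $\dim_HN(\phi)\ge d-2$.
\end{enumerate}
\end{theorem}

The threshold $d=2$ has antecedents in convex geometry. For a finite-dimensional feasible set, our question concerns boundary segments parallel to a given subspace. These were studied by Larman and Rogers \cite{LR} and by Pavlica and Zaj\'\i\v{c}ek \cite{PZ2}. The threshold reflects the fact that Sard's theorem holds for differences of convex functions on $\R^2$ (Landis; see \cite{PZ1}), while examples of Whitney's type \cite{Wh} rule it out on $\R^3$. We claim no novelty for this finite-dimensional phenomenon. Theorems \ref{thm:holder} and \ref{thm:cont} show that the structure of invariant measures allows one to get past it.

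\medskip\noindent
\textbf{Organization.} After the preliminaries of Section \ref{sec:background}, Sections \ref{sec:holder}--\ref{sec:sharp} treat the four theorems in the order stated. These four sections can be read independently.

\section{Background and preliminaries}\label{sec:background}

\subsection{Prevalence}
A Borel subset of a Fr\'echet space is \emph{shy} if some compactly supported Borel probability measure vanishes on all its translates. A set is \emph{prevalent} if its complement lies in a shy Borel set. Prevalent sets are dense, and a countable intersection of them is prevalent \cite{HSY}. In particular, a prevalent $G_\delta$ set is residual.

\subsection{Multipliers}
Put $K=M_\C(X,T)$. Let $\alpha(\phi)=\max_{\mu\in K}\mu(\phi)$, and let $K(\phi)$ be the set of maximizers. This subsection uses only that $K$ is compact and convex.

\begin{lemma}\label{lem:mult}
If $v\in\ri\Rot$, then $M^*(v;\phi)\subset K(\phi+p\cdot F)$ for some $p\in\R^d$.
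\end{lemma}
\begin{proof}
The value $\beta(v)$ of \eqref{eq:problem} is a finite concave function on $\Rot$, so it has a supergradient $-p$ at $v$. Then $\mu(\phi)+p\cdot\mu(F)\le\beta(v)+p\cdot v$ for all $\mu\in K$, with equality on $M^*(v;\phi)$.
\end{proof}

For $g\in C(X)$ and an integer $b\ge1$, let $N_{g,b}(\phi)$ be the set of $v\in\Rot$ for which there are $p\in[-b,b]^d$ and $\mu^\pm\in K(\phi+p\cdot F)$ with
\begin{equation}\label{eq:witness}
\mu^+(F)=\mu^-(F)=v,\qquad \mu^+(g)-\mu^-(g)\ge1/b.
\end{equation}
Any dense subspace $E$ of $C(X)$ contains a sequence $(g_i)$ that is dense in $C(X)$. By Lemma \ref{lem:mult},
\begin{equation}\label{eq:union}
N(\phi)\subset\bigcup_{i,b}N_{g_i,b}(\phi).
\end{equation}
The union is empty exactly when $\mu\mapsto\mu(F)$ is injective on $K(\phi+p\cdot F)$ for every $p$.

\begin{lemma}\label{lem:closed}
In $C(X)$, the set $\{\phi:N_{g,b}(\phi)=\varnothing\}$ is open, and $\{\phi:\HH^s(N_{g,b}(\phi))=0\}$ is a $G_\delta$ set for each $s\ge0$.
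\end{lemma}
\begin{proof}
The conditions on $(\phi,v,p,\mu^\pm)$ are closed, and $(v,p,\mu^\pm)$ ranges over a compact set. Hence $\{\phi:N_{g,b}(\phi)\subset U\}$ is open for every open $U\subset\R^d$, including $U=\varnothing$. For $s>0$, a set is $\HH^s$-null if and only if for every $n$ it has a countable open cover $(U_i)$ with $\sum_i(\operatorname{diam}U_i)^s<1/n$. For each $n$ this is an open condition on $\phi$.
\end{proof}

\subsection{Faces and affine functions}\label{sec:faces}
The set $M(X,T)$ and its closed faces are metrizable Choquet simplices. We use the following standard facts; see \cite{Al} and \cite{Je2}.
\begin{enumerate}
\item[(S1)] Every continuous affine function on $M(X,T)$ has the form $\mu\mapsto\mu(\phi)$ with $\phi\in C(X)$.
\item[(S2)] (Edwards.) Let $\Delta'\subset\Delta$ be closed faces. Let $h_1\le h_2$ be continuous on $\Delta$, with $h_1$ convex and $h_2$ concave. A continuous affine function on $\Delta'$ lying between $h_1$ and $h_2$ has a continuous affine extension to $\Delta$ lying between them.
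\item[(S3)] Every closed face is the zero set of a non-positive continuous affine function.
\item[(S4)] The closed convex hull of a compact set $S$ of ergodic measures is a closed face, and every continuous function on $S$ extends to a continuous affine function on this face.
\end{enumerate}

Finally, we call a function $u$ on a set $Z\subset\R^d$ \emph{$L$-flat} if $|u(z)-u(z')|\le L|z-z'|^2$ for all $z,z'\in Z$.

\section{H\"older objectives}\label{sec:holder}

Replacing the metric by its $\gamma$th power, we may assume that $E$ is the space of Lipschitz functions, with $\|f\|_E=\|f\|_\infty+\operatorname{Lip}f$. After recoding, $\Sigma$ is defined by forbidding words of length two.

We add a random function to the objective and show that, for all parameters together, the maximizing measures can be approximated by convex combinations from a very short list of periodic measures. This leaves too few possibilities for \eqref{eq:witness} to occur. The random function is a variant of the Hilbert bricks of Bochi and Zhang \cite{BZ}. The plan of proving zero entropy first and then passing to a subshift of finite type of small entropy appears, for a single objective, in \cite{HKL}; the zero entropy step there builds on \cite{BQ,Mo1}.

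\subsection{The random perturbation}
For $j\ge0$ and $m\ge1$ we define a finite family $\B_{j,m}\subset E$. Write $\rho=e^{-m}$.

Since $\pi$ is H\"older, $X$ has a $\rho^2$-dense subset of size $e^{O(m)}$. For each $x$ in this subset and each integer $1\le i\le1/\rho$, put in $\B_{0,m}$ the function that equals $1$ where $\dist(x,\cdot)\le i\rho^2$, equals $0$ where $\dist(x,\cdot)\ge(i+1)\rho^2$, and is affine in the distance in between. This family has the following property.
\begin{enumerate}
\item[(B)] If $x'\in S\subset X$ and $|S|+3\le1/\rho$, then some $\chi\in\B_{0,m}$ takes only the values $0$ and $1$ on $S$, equals $1$ at $x'$, and vanishes where $\dist(x',\cdot)\ge\rho$.
\end{enumerate}
Indeed, take $x$ within $\rho^2$ of $x'$, and take $i\le|S|+1$ such that the corresponding open annulus misses $S$.

Next, list the non-empty subshifts of finite type contained in $\Sigma$ as $\Sigma_1,\Sigma_2,\dots$, and let $Y_j=\pi(\Sigma_j)$. Two points of $Y_j$ lie in the same \emph{$m$-cluster} if they are joined by a finite chain in $Y_j$ with steps at most $2\rho$. If $Y_j$ is covered by $n$ sets of diameter at most $\rho$, then there are at most $n$ clusters, each of diameter at most $3n\rho$. For $j\ge1$ let $\B_{j,m}$ consist of the functions $\max(0,1-\dist(\cdot,U)/\rho)$, one for each $m$-cluster $U$. They are positive on disjoint sets, and on $Y_j$ they are the indicators of the clusters.

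Set $\omega_{0,m}=m^{-2}e^{-2m}/|\B_{0,m}|$ and $\omega_{j,m}=2^{-j}m^{-2}e^{-m}$ for $j\ge1$. Define
\[
\psi_\xi=\sum_{j\ge0}\sum_{m\ge1}\omega_{j,m}\sum_{\chi\in\B_{j,m}}\xi_{j,m,\chi}\,\chi,
\]
where the $\xi_{j,m,\chi}$ are independent and uniform on $[-1,1]$. The $(j,m)$ term has norm at most $3\cdot2^{-j}m^{-2}$. Hence $\xi\mapsto\psi_\xi$ is continuous from the compact product space into $E$.

\begin{proposition}\label{prop:main}
Fix $\phi,g\in E$ and $b\ge1$. For almost every $\xi$, the set of $t\in[0,1]$ with $N_{g,b}(\phi+\psi_\xi+tg)\ne\varnothing$ has Lebesgue measure zero.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:holder}, given Proposition \ref{prop:main}]
The set $\{\phi\in E:N_{g,b}(\phi)\neq\varnothing\}$ is closed by Lemma \ref{lem:closed}. By Fubini's theorem, all its translates are null for the law of $\psi_\xi+tg$, where $t$ is uniform on $[0,1]$ and independent of $\xi$. So this set is shy and nowhere dense. Now apply \eqref{eq:union} and the sentence following it.
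\end{proof}

Until the proposition is proved we fix $\phi,g,b$ and write
\[
D=d+1,\quad G=(F,g),\quad\Lambda=[-b,b]^D,\quad\phi_s=\phi+\psi_\xi+s\cdot G\quad(s\in\Lambda).
\]
The \emph{defect} of $\mu\in M(X,T)$ is $\df_s(\mu)=\alpha(\phi_s)-\mu(\phi_s)\ge0$.

\subsection{Nearly optimal periodic measures}
Call periodic measures $\mu_0,\dots,\mu_k$ \emph{$(j,m)$-independent} if there are $\chi_1,\dots,\chi_k\in\B_{j,m}$, taking only the values $0$ and $1$ on their supports, such that the vectors $y_i=(\mu_i(\chi_1),\dots,\mu_i(\chi_k))$ are affinely independent. If $\mu_i$ has period $q$, then the entries of $y_i$ are multiples of $1/q$. For periods at most $Q$ there are therefore at most
\begin{equation}\label{eq:rational}
Q(Q+1)^k\le(2Q)^{k+1}
\end{equation}
possible vectors. Call a pair $(j,a)$ \emph{admissible} if $a$ is rational and
\[
a>\limsup_{m\to\infty}\frac1m\log\frac{|\B_{j,m}|}{\omega_{j,m}}.
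\]
The right side is finite for every $j$.

\begin{lemma}\label{lem:rank}
For each admissible $(j,a)$ there are $k\ge1$ and $\eta>0$ such that the following holds almost surely. For all large $m$ and all $s\in\Lambda$, there are no $(j,m)$-independent measures $\mu_0,\dots,\mu_k$ with periods at most $e^{\eta m}$ and with $\df_s(\mu_i)\le e^{-am}$ for all $i$.
\end{lemma}
\begin{proof}
First fix $s$, $m$, $k$, a bound $Q$ on the periods and a bound $\delta$ on the defects. Write $\omega=\omega_{j,m}$. Fix also $\chi=(\chi_1,\dots,\chi_k)$ and the vectors $y_0,\dots,y_k$. Let $\zeta\in[-1,1]^k$ consist of the coordinates $\xi_{j,m,\chi_i}$, and condition on all the others. Then $\phi_s=\phi'+\omega\zeta\cdot\chi$ with $\phi'$ fixed. Put
\[
c_i=\max\{\mu(\phi'):\mu\in M(X,T),\ \mu(\chi)=y_i\}.
\]
If there are measures with these vectors and with defects at most $\delta$, then each $c_i+\omega\zeta\cdot y_i$ lies in $[\alpha(\phi_s)-\delta,\alpha(\phi_s)]$. Hence
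\[
|c_i-c_0+\omega\zeta\cdot(y_i-y_0)|\le\delta\qquad(1\le i\le k).
\]
The determinant of the vectors $y_i-y_0$ equals that of the vectors $(1,y_i)$, so its absolute value is at least $Q^{-k-1}$. The displayed event therefore has probability at most $Q^{k+1}(\delta/\omega)^k$. Summing over $\chi$ and the $y_i$ with the help of \eqref{eq:rational}, we get the bound
\[
(2Q)^{(k+2)^2}\bigl(|\B_{j,m}|\,\delta/\omega\bigr)^k.
\]

Now take an $e^{-am}$-dense subset of $\Lambda$ of size $O(e^{aDm})$. Moving $s$ to a nearest point of this subset changes defects by $O(e^{-am})$, uniformly in $\xi$. By admissibility there is $c>0$ with $|\B_{j,m}|e^{-am}/\omega_{j,m}\le e^{-cm}$ for large $m$. Choose $k$ with $ck\ge aD+2$, and let $\eta=(k+2)^{-2}$. With $Q=e^{\eta m}$ and $\delta=O(e^{-am})$, the probability of failure at level $m$ is $O(e^{aDm}e^me^{-ckm})=O(e^{-m})$. The Borel--Cantelli lemma finishes the proof.
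\end{proof}

From now on we fix $\xi$ for which Lemma \ref{lem:rank} holds for all of the countably many admissible pairs. The rest of the argument is deterministic. Constants $C$ do not depend on $s$ or on the scale.

\subsection{Subexponential growth}
There is $\theta\in(0,1)$ with the following two properties.
\begin{enumerate}[(a)]
\item Cylinders of length $n$, centered in the two-sided case, project to sets of diameter at most $C\theta^n$. So if invariant measures $\nu,\nu'$ on $\Sigma$ agree on $n$-words, then $|\pi_*\nu(G)-\pi_*\nu'(G)|\le C\theta^n$.
\item For every $s\in\Lambda$ there is $w_s:\Sigma\to(-\infty,0]$ such that $\nu(w_s)=-\df_s(\pi_*\nu)$ for all invariant $\nu$, and $|w_s(y)-w_s(y')|\le C\theta^n$ whenever $n\ge0$ and $y_i=y_i'$ for $0\le i<n$.
\end{enumerate}
Property (b) is the Ma\~n\'e lemma for H\"older functions; see \cite{Bou,CLT}. To recall the construction, note that every invariant measure on $X$ lifts to $\Sigma$, so $h=\phi_s\circ\pi-\alpha(\phi_s)$ has maximal integral zero. In the one-sided case one takes $w_s=h+u-u\circ\sigma$, where
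\[
u(y)=\sup\Bigl\{\sum_{0\le i<n}h(\sigma^iy'):n\ge0,\ \sigma^ny'=y\Bigr\}.
\]
The H\"older norm of $u$ is bounded in terms of that of $h$. The two-sided case reduces to this one by Sinai's lemma \cite[Lemma 1.6]{Bo2}.

Call an invariant measure $\nu$ on $\Sigma$ \emph{$s$-maximizing} if $\nu(w_s)=0$. In that case $w_s$ vanishes on its support. Let $W_n(s)$ be the set of $n$-words having positive measure for some $s$-maximizing $\nu$, and let $W_n=\bigcup_{s\in\Lambda}W_n(s)$. By (b), if all $n$-words of a periodic orbit in $\Sigma$ belong to $W_n(s)$, then the projection $\mu$ of its periodic measure satisfies
\begin{equation}\label{eq:defect}
\df_s(\mu)\le C\theta^n.
\end{equation}
The next lemma supplies many such orbits when the entropy is positive.

\begin{lemma}\label{lem:trace}
Let $B$ be a $V\times V$ matrix of zeros and ones with spectral radius $\lambda>0$. Then $\tr B^q>(\lambda/6)^q$ for some integer $q$ with $2\le q\le6V^2/\lambda^2$.
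\end{lemma}
\begin{proof}
Suppose not, and let $J=\lfloor6V^2/\lambda^2\rfloor$. Let $\lambda_i$ be the eigenvalues of $B$, and consider the entire function
\[
f(z)=\exp\Bigl(\sum_{q=2}^J\frac{\tr B^q}{q}z^q\Bigr)\prod_i(1-\lambda_iz)e^{\lambda_iz}.
\]
Expanding its logarithm gives $f(z)=1+O(z^{J+1})$ at $0$. Since $\lambda$ is an eigenvalue, $f(1/\lambda)=0$. We have $|(1-w)e^w|\le e^{|w|^2/2}$ for all complex $w$, and $\sum|\lambda_i|^2\le V^2$ by Schur's inequality. Thus $|f|\le\exp(1+9V^2/(2\lambda^2))$ on the circle $|z|=3/\lambda$. The maximum principle for $(f(z)-1)/z^{J+1}$ gives
\[
1\le2\cdot3^{-J-1}\exp\bigl(1+9V^2/(2\lambda^2)\bigr).
\]
As $\lambda\le V$, this forces $J+1<6V^2/\lambda^2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:entropy}
We have $\log|W_n|=o(n)$.
\end{lemma}
\begin{proof}
\emph{Step 1: preimages of small balls.}
Choose $c>0$ with $\max(1,\operatorname{Lip}T)^c\le e^{1/2}$, and put $m'=\lfloor cm\rfloor$. We claim that, uniformly in $x\in X$, the points $y$ with $\dist(\pi y,x)\le e^{-m}$ have only $e^{o(m)}$ different words $y_0\cdots y_{m'-1}$.

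Let $n_0$ bound the size of the fibers of $\pi$, and fix $L$. By compactness there is $\varepsilon>0$ such that the preimage of any $\varepsilon$-ball meets at most $n_0$ cylinders $[y_0\cdots y_{L-1}]$. For large $m$ we have $\dist(\pi\sigma^iy,T^ix)\le e^{-m/2}<\varepsilon$ for $0\le i\le m'$. So there are at most $n_0^{\lceil m'/L\rceil}$ words. Since $L$ is arbitrary, the claim follows.

\emph{Step 2: maximizing measures have zero entropy.}
Suppose that the support $A$ of an $s$-maximizing measure has topological entropy $h>0$. Fix an admissible pair $(0,a)$, with $k,\eta$ as in Lemma \ref{lem:rank}. Fix an integer $\ell$ with $\theta^\ell<e^{-a}$, and let $n=\ell m$ with $m$ large.

Let $B$ be the matrix indexed by the $n$-words of $A$ whose entry is $1$ when the concatenation of the two words occurs in $A$, and $0$ otherwise. Its size is $e^{hn+o(n)}$ and its spectral radius is at least $e^{hn}$. Lemma \ref{lem:trace} gives $q=e^{o(m)}$ and more than $(e^{hn}/6)^q$ points $y\in\Sigma$ with $\sigma^{qn}y=y$, all of whose $n$-words lie in $W_n(s)$. Their projected orbits have periods at most $qn\le e^{\eta m}$. By \eqref{eq:defect}, their defects are at most $e^{-am}$.

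From these projected orbits choose $O_0,O_1,\dots$ successively, for as long as possible, so that each $O_i$ with $i\ge1$ contains a point $x_i$ at distance at least $e^{-m}$ from the earlier ones. Suppose we reach $O_k$. Property (B), with $S=O_0\cup\dots\cup O_k$, gives functions $\chi_1,\dots,\chi_k$ such that $\chi_i(x_i)=1$ and $\chi_i$ vanishes on $O_0,\dots,O_{i-1}$. The vector of $O_0$ is zero, and those of $O_1,\dots,O_k$ form a triangular matrix with positive diagonal. This contradicts Lemma \ref{lem:rank}.

So all the projected orbits lie within $e^{-m}$ of a set of at most $kqn=e^{o(m)}$ points. By Step 1, all $m'$-words of all our points $y$ belong to a single list of size $e^{o(m)}$. Each $y$ is determined by $\lceil qn/m'\rceil=O(q)$ such words. Hence $(e^{hn}/6)^q\le e^{o(m)q}$, which is false for large $m$.

\emph{Step 3: uniformity in $s$.}
By (b), the closure $\Omega$ of $\{w_s:s\in\Lambda\}$ in $C(\Sigma)$ is compact. For $w\in\Omega$ and $\varepsilon\ge0$, consider the subshift
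\[
A_\varepsilon(w)=\{y:w(\sigma^iy)\ge-\varepsilon\text{ for all }i\}.
\]
Write $w=\lim w_{s_i}$ with $s_i\to s$. Every invariant measure on $A_0(w)$ is then $s$-maximizing. By Step 2 and the variational principle, $A_0(w)$ has zero entropy. For each $n$, the subshifts $A_\varepsilon(w)$ and $A_0(w)$ have the same $n$-words once $\varepsilon$ is small. Hence, given $\delta>0$, there is $\varepsilon(w)>0$ such that $A_{\varepsilon(w)}(w)$ has entropy less than $\delta$.

Cover $\Omega$ by finitely many balls with centers $w$ and radii $\varepsilon(w)$. For every $s$, each $s$-maximizing measure is supported in one of the corresponding subshifts. Thus $\limsup n^{-1}\log|W_n|\le\delta$.
\end{proof}

\subsection{Counting across scales}
Let $\PP_n(s)$ be the set of projections of those periodic measures on $\Sigma$ that have period at most $|W_n|$ and all $n$-words in $W_n(s)$. The point of the next lemma is that the number of classes does not depend on the exponent $J$ of the accuracy.

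\begin{lemma}\label{lem:count}
Let $J,\ell$ be positive integers with $\theta^\ell\le e^{-J-2}$. For all large integers $r$, with $n=\ell r$, the set $\bigcup_{s\in\Lambda}\PP_n(s)$ can be divided into at most $e^{4Dr}$ classes so that any $\mu,\mu'$ in the same class satisfy
\[
|\mu(f)-\mu'(f)|\le3e^{-(J-1)r}\|f\|_E\qquad(f\in E).
\]
\end{lemma}
\begin{proof}
Let $\Sigma_j$ be the subshift whose allowed $L$-words are $W_L$. By Lemma \ref{lem:entropy}, its entropy tends to zero as $L\to\infty$. By (a), we can therefore fix $L$ so that, for large $m$, the set $Y_j$ is covered by at most $e^{m/(2J)}$ sets of diameter at most $e^{-m}$. Then $(j,a)$ is admissible for $a=1+1/J$. Let $k,\eta$ be given by Lemma \ref{lem:rank}. For $n\ge L$, all the measures under consideration are supported on $Y_j$. Their periods are at most $Q=|W_n|=e^{o(r)}$.

For $1\le i\le J$, define the \emph{$i$-type} of such a measure to be the vector of masses that it gives to the $(ir)$-clusters of $Y_j$. All measures have the same $0$-type by convention. By the bound on the diameter of a cluster, two measures of the same $i$-type satisfy
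\begin{equation}\label{eq:type}
|\mu(f)-\mu'(f)|\le3e^{-(i-1/2)r}\|f\|_E\qquad(0\le i\le J).
\end{equation}
It suffices to count the $J$-types.

Divide $\Lambda$ into $O(e^{3Dr})$ cubes of diameter at most $e^{-3r}$, and fix one of them, $\Lambda'$. Fix $i<J$, and let $S$ consist of the measures in $\bigcup_{s\in\Lambda'}\PP_n(s)$ with a given $i$-type. Choose $\mu\in S$ and $s\in\Lambda'$ with $\mu\in\PP_n(s)$. Any $\mu'\in S$ belongs to $\PP_n(s')$ for some $s'\in\Lambda'$. By \eqref{eq:defect} and \eqref{eq:type},
\begin{align*}
\df_s(\mu')&=\df_s(\mu)+(\mu-\mu')(\phi_{s'})+(s-s')\cdot(\mu-\mu')(G)\\
&\le\df_s(\mu)+\df_{s'}(\mu')+Ce^{-3r}e^{-(i-1/2)r}\\
&\le Ce^{-(i+5/2)r}.
\end{align*}
Put $m=(i+1)r$. Since $a(i+1)\le i+2$, for large $r$ all members of $S$ have defect at most $e^{-am}$ at the \emph{same} parameter $s$. Also $Q\le e^{\eta m}$.

If the $(i+1)$-types in $S$ spanned an affine space of dimension at least $k$, we could choose $k+1$ of them and $k$ coordinates in which they are affinely independent. This is excluded by Lemma \ref{lem:rank}. Hence these types are determined by at most $k$ fixed coordinates, and by \eqref{eq:rational} there are at most $(2Q)^{k+1}$ of them.

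By induction on $i$, each cube gives at most $(2Q)^{(k+1)J}=e^{o(r)}$ different $J$-types. The total is at most $e^{4Dr}$ for large $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Apply Lemma \ref{lem:count} with $J=8D(D+1)+2$, and put $\delta=e^{-(J-1)r}$. Note that $\theta^n\le\delta$.

Let $\mu$ maximize $\phi_s$, and lift it to an $s$-maximizing measure $\nu$. The $\nu$-masses of the $n$-words form a circulation on the graph whose vertices are the $(n-1)$-words and whose edges are $W_n(s)$. A non-negative circulation is a non-negative combination of simple cycles, and these have length at most $|W_n|$. By (a), $\mu(G)$ is therefore within $C\delta$ of the convex hull of $\{\mu'(G):\mu'\in\PP_n(s)\}$. By Carath\'eodory's theorem there is a convex combination $\bar\mu$ of $D+1$ members of $\PP_n(s)$ with $|\bar\mu(G)-\mu(G)|\le C\delta$.

For each $t$ in the set described in the proposition, choose $s=(p,t)\in\Lambda$ and maximizing measures $\mu^\pm$ of $\phi_s$ satisfying \eqref{eq:witness}. Form $\bar\mu^\pm$ as above. Record the ordered list of the classes of the $2D+2$ periodic measures used. There are at most $e^{8D(D+1)r}$ possible lists.

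Suppose that $t$ and $t'$ have the same list, and let $s'=(p',t')$ be the parameter chosen for $t'$. Each periodic measure used for $t$ shares its class with a member of $\PP_n(s')$. Its defect is thus at most $C\delta$ at $s'$, as well as at $s$. Consequently
\[
|(\bar\mu^+-\bar\mu^-)(\phi_s)|\le C\delta,\qquad|(\bar\mu^+-\bar\mu^-)(\phi_{s'})|\le C\delta.
\]
Subtracting gives $|(s-s')\cdot(\bar\mu^+-\bar\mu^-)(G)|\le C\delta$, and the same bound follows with $\mu^\pm$ in place of $\bar\mu^\pm$. Since $\mu^+(F)=\mu^-(F)$, we obtain
\[
|t-t'|/b\le|(s-s')\cdot(\mu^+-\mu^-)(G)|\le C\delta.
\]
The set of these $t$ therefore has outer measure at most $Ce^{8D(D+1)r}\delta=Ce^{-r}$. Let $r\to\infty$.
\end{proof}

\subsection{Locally constant constraints}

\begin{proof}[Proof of Corollary \ref{cor:local}]
By Theorem \ref{thm:holder}, it is enough to prove the conclusion of Lemma \ref{lem:mult} for H\"older $\phi$ and all $v\in\Rot$. For large $m$, the frequency vectors of $m$-words form the polytope $P$ of normalized non-negative circulations, and $\Rot$ is a linear image of $P$. Let $R$ be the face of $\Rot$ with $v\in\ri R$, and choose $q\in\R^d$ that is maximized over $\Rot$ exactly on $R$.

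The preimage of $R$ is a face of $P$. It is therefore cut out by the vanishing of the frequencies of a set $\mathcal F$ of words, which we take maximal. Forbidding $\mathcal F$ defines a subshift $Y$ whose invariant measures are those with $\mu(F)\in R$. Each remaining word lies on a cycle of remaining words, so $Y$ is a disjoint union of irreducible subshifts of finite type.

Lemma \ref{lem:mult}, applied on $Y$, gives $p$ such that the measures in $M^*(v;\phi)$ maximize $\phi+p\cdot F$ over $M(Y,T)$, with value $\alpha_Y$, say. The Ma\~n\'e lemma on each component gives a H\"older function $u$ with $\phi+p\cdot F+u-u\circ T\le\alpha_Y$ on $Y$. Extend $u$ to a H\"older function on $X$. A point in which no word of $\mathcal F$ starts at a position $|i|\le n$ is exponentially close to $Y$ in $n$. Integrating, we get for all $\mu\in M(X,T)$
\[
\mu(\phi+p\cdot F)-\alpha_Y\le C\sum_{w\in\mathcal F}\mu[w]\le C'\,q\cdot(v-\mu(F)),
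\]
where the second inequality need only be checked at the vertices of $P$. Hence $M^*(v;\phi)\subset K(\phi+(p+C'q)\cdot F)$.
\end{proof}

\section{Continuous objectives}\label{sec:cont}

Here we use Edwards' theorem to make the problem polyhedral for all bounded multipliers at once.

\begin{proposition}\label{prop:face}
Let $K$ be a closed face of $M(X,T)$, and let $F\in C(X)^d$. For a residual set of $\phi\in C(X)$, the map $\mu\mapsto\mu(F)$ is injective on $K(\phi+p\cdot F)$ for every $p\in\R^d$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:closed}, it suffices to show for each $b$ that injectivity for all $p\in[-b,b]^d$ holds on a dense set. By (S1) and (S2), the bounded linear map from $C(X)$ to the space of continuous affine functions on $K$ is onto, and hence open. So it suffices to approximate $\mu\mapsto\mu(\phi)$ uniformly on $K$ by continuous affine functions with the required property.

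Let $\varepsilon>0$. The maximum $\alpha(\phi+p\cdot F)$ is attained at an ergodic measure. By compactness there are distinct ergodic $e_1,\dots,e_n\in K$ with
\[
\max_ie_i(\phi+p\cdot F)\ge\alpha(\phi+p\cdot F)-\varepsilon\qquad(p\in[-b,b]^d).
\]
Each minimal affinely dependent subfamily of $(e_i(F))_i$ has an affine relation $(\kappa_i)$, unique up to scale. Avoiding finitely many hyperplanes, choose numbers $c_i$ with $|c_i-e_i(\phi)|\le\varepsilon$ such that $\sum\kappa_ic_i\ne0$ for all these relations.

Let $\Delta$ be the face spanned by the $e_i$, and let $a$ be the affine function on $\Delta$ with $a(e_i)=c_i$. The function
\[
h(\mu)=\min_{p\in[-b,b]^d}\Bigl(\max_i\bigl(c_i+p\cdot e_i(F)\bigr)-p\cdot\mu(F)\Bigr)
\]
is continuous and concave. It satisfies $h\ge a$ on $\Delta$ and $h(\mu)\ge\mu(\phi)-2\varepsilon$ on $K$. By (S2), we can extend $a$ to $K$ so that
\[
\mu(\phi)-2\varepsilon\le a(\mu)\le\min\bigl(h(\mu),\mu(\phi)+2\varepsilon\bigr).
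\]
Using (S3), add to $a$ a continuous affine function that vanishes on $\Delta$ and takes values in $[-\varepsilon,0)$ elsewhere.

The new function $a$ is within $3\varepsilon$ of $\mu\mapsto\mu(\phi)$, and $a<h$ off $\Delta$. So for $p\in[-b,b]^d$, the maximizers of $a(\mu)+p\cdot\mu(F)$ are the convex combinations of those $e_i$ that maximize $c_i+p\cdot e_i(F)$. On these indices $c_i$ is an affine function of $e_i(F)$. By the choice of the $c_i$, the corresponding vectors $e_i(F)$ are affinely independent. This is the required injectivity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Write $K=M_\C(X,T)=\{\mu\in M(X,T):\mu(H)=0\}$, where $H$ is a finite vector of continuous functions. Let $R$ be the face of $\{\mu(H):\mu\in M(X,T)\}$ with $0\in\ri R$. Then $\Delta=\{\mu:\mu(H)\in R\}$ is a closed face of $M(X,T)$ containing $K$. Let $\phi$ belong to the residual set given by Proposition \ref{prop:face} for $\Delta$ and $(F,H)$.

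Let $v\in\ri\Rot$. Lemma \ref{lem:mult} gives $p$ with $M^*(v;\phi)\subset K(\phi+p\cdot F)$. Applied to $\Delta$, $H$ and the vector $0$, the same lemma gives $q$ such that all measures in $K(\phi+p\cdot F)$ maximize $\phi+p\cdot F+q\cdot H$ over $\Delta$. Every member of $M^*(v;\phi)$ has $(F,H)$-integral $(v,0)$, so there is only one.
\end{proof}

\section{Arbitrary constraints}\label{sec:general}

We need a statement of Sard--Dubovitskii type for flat functions. Its proof is a standard covering argument.

\begin{lemma}\label{lem:sard}
Let $d\ge2$, and let $\tau$ be $L$-flat on $Z\subset\R^d$. Then $\HH^{d-2}(\tau^{-1}(t))=0$ for almost every $t\in\R$.
\end{lemma}
\begin{proof}
We may assume that $Z$ is bounded. Fix an integer $k\ge2$. Let $V_i$ be the total volume of the half-open grid cubes of side $r=k^{-i}$ that meet $Z$. The sequence $V_i$ is non-increasing, and $V_0$ does not depend on $k$. Call such a cube \emph{full} if all its $k^d$ subcubes meet $Z$. There are at most $V_0r^{-d}$ full cubes and at most $k^d(V_i-V_{i+1})r^{-d}$ others.

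The oscillation of $\tau$ on any of these cubes is at most $dLr^2$. In a full cube, two points of $Z$ are joined by a chain in $Z$ with at most $k$ steps of length at most $2\sqrt d\,r/k$, so the oscillation is at most $4dLr^2/k$. To each cube attach the smallest closed interval containing the values of $\tau$ on it, and let $n(t)$ be the number of these intervals that contain $t$. Then
\[
\int r^{d-2}n(t)\,dt\le4dLV_0/k+dLk^d(V_i-V_{i+1}).
\]
Choose $i=i(k)\ge1$ so large that the right side tends to zero as $k\to\infty$. By Fatou's lemma, $\liminf_kr^{d-2}n(t)=0$ for almost every $t$. Since $\tau^{-1}(t)$ is covered by $n(t)$ cubes of side $r$, the lemma follows. For $d=2$ the integer $n(t)$ must vanish for some $k$, so the fiber is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By appending zero functions to $F$, we may assume that $d\ge2$. Fix $\phi,g\in E$ and $b\ge1$, and let $\varepsilon=1/(4b)$. For rational $c$, let $\Gamma_c$ be the set of triples $(t,p,v)$ for which there are $\mu^\pm\in K(\phi+tg+p\cdot F)$ with
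\[
\mu^\pm(F)=v,\qquad\mu^-(g)\le c-\varepsilon,\qquad\mu^+(g)\ge c+\varepsilon.
\]
Every $v\in N_{g,b}(\phi+tg)$ occurs in such a triple for some $c$ and $p$.

Take $(t,p,v)$ and $(t',p',v')$ in $\Gamma_c$ with $t\ge t'$. Let $\mu$ be the measure $\mu^-$ of the first triple, and let $\mu'$ be the measure $\mu^+$ of the second. Adding the inequalities that express their optimality gives $(\mu-\mu')\bigl((t-t')g+(p-p')\cdot F\bigr)\ge0$. Hence
\[
(p-p')\cdot(v-v')\ge2\varepsilon|t-t'|.
\]
Following Minty \cite{Mi}, put $z=p+v$ and $z'=p'+v'$. The last inequality implies
\[
|v-v'|\le|z-z'|,\qquad8\varepsilon|t-t'|\le|z-z'|^2.
\]
So on $\Gamma_c$, the vector $v$ is a Lipschitz function of $z$ and $t$ is a flat function of $z$. Applying Lemma \ref{lem:sard} for each $c$, we find that $\HH^{d-2}(N_{g,b}(\phi+tg))=0$ for almost every $t$.

The set $\{\phi\in E:\HH^{d-2}(N_{g,b}(\phi))=0\}$ is a $G_\delta$ set by Lemma \ref{lem:closed}. We have shown that Lebesgue measure on the segment from $0$ to $g$ vanishes on every translate of its complement. It is therefore prevalent and residual. The theorem follows from \eqref{eq:union}.
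\end{proof}

\section{Sharpness}\label{sec:sharp}

Both examples rest on a version of Whitney's construction \cite{Wh} that is stable under flat perturbations.

\begin{lemma}\label{lem:cantor}
Let $d\ge3$ and $0<s<d-2$. There are a Cantor set $Z\subset[0,1]^d$, constants $L,\kappa>0$ and an $L$-flat function $u:Z\to[-3,3]$ such that $\dim_H\{u=e\}\ge s$ for every $\kappa$-flat function $e:Z\to[-2,2]$.
\end{lemma}
\begin{proof}
Let $k$ be a large integer, and let $r=1/(2k)$. Let $Z$ be the attractor of the maps $z\mapsto rz+i/k$, with digits $i\in\{0,\dots,k-1\}^d$. A word $w$ of $n$ digits defines a piece $Z_w$ of diameter at most $\sqrt d\,r^n$. Distinct pieces of level $n$ are at least $r^n$ apart. Fix points $z_w\in Z_w$.

Assign to the digits labels $l(i)\in r^2\mathbb Z\cap[-2,2]$ so that each label is used at least $q=\lfloor k^d/(16k^2+1)\rfloor$ times. For $z$ with address $i_1i_2\cdots$, set
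\[
u(z)=\sum_{n\ge1}r^{2n-2}l(i_n).
\]
Then $|u|\le3$ and $u$ is $6r^{-2}$-flat. Let $u_w$ be the partial sum determined by $w$, and let $\kappa=r^2/d$.

Given $e$, call a word $w$ of length $n$ \emph{good} if $|e(z_w)-u_w|\le2r^{2n}$. The empty word is good. If $w$ is good, then at least $q$ digits $i$ have a label within $r^2$ of $r^{-2n}(e(z_w)-u_w)$. For these digits,
\[
|e(z_{wi})-u_{wi}|\le\kappa dr^{2n}+r^{2n+2}=2r^{2n+2},
\]
so $wi$ is good. Thus $u=e$ on the limit set of a $q$-ary tree of words. By the mass distribution principle this set has dimension at least $\log q/\log(2k)$, which tends to $d-2$ as $k\to\infty$.
\end{proof}

\subsection{Failure of prevalence}
Assume the hypotheses of Theorem \ref{thm:sharp}(i). We keep the notation of the preceding proof, with $r\le1/4$. Choose $d+1$ invariant measures with affinely independent rotation vectors, and let $S(v)$ be their affine combination with rotation vector $v$. After an invertible affine change of $F$, we have $S(v)\in M(X,T)$ for $|v|\le6\sqrt d$. Put $\Pi(\mu)=\mu-S(\mu(F))$.

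Let $\QQ\subset C(X)$ be compact. Enlarging it, we assume that it contains the $f_i$ and has dense linear span. The norm $\|\lambda\|_\QQ=\sup_{\psi\in\QQ}|\lambda(\psi)|$ then induces the weak$^*$ topology on $M(X,T)$, and $\Pi$ is Lipschitz for this norm. Let $\beta_n=1-2^{-n-1}$ and $B_n=\prod_{i\ge n}\beta_i$. Note that $B_0>0$ and $B_n\to1$.

\begin{lemma}\label{lem:lift}
Let $\nu$ be ergodic with $\nu(F)\in[0,1]^d$, and let $\varepsilon>0$. There are ergodic measures $\mu_z$, $z\in Z$, with $\mu_z(F)=z$ and
\[
\|\Pi(\mu_z)-B_0\Pi(\nu)\|_\QQ\le\varepsilon,\qquad\|\Pi(\mu_z)-\Pi(\mu_{z'})\|_\QQ\le\varepsilon|z-z'|^2.
\]
\end{lemma}
\begin{proof}
We construct ergodic measures $\nu_w$ with $|\nu_w(F)-z_w|\le\sqrt d\,r^{n}$ for $w$ of length $n$, starting with $\nu$ for the empty word. Once level $n$ is complete, we choose a tolerance $\varepsilon_n\le r^{n+1}$, at most half the previous one and subject to the further smallness conditions below. For a child $wi$ of $w$, put
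\[
v=\nu_w(F)+\frac{z_{wi}-\nu_w(F)}{1-\beta_n}.
\]
Then $|v|\le6\sqrt d$, so $\beta_n\nu_w+(1-\beta_n)S(v)$ is an invariant probability measure, with rotation vector $z_{wi}$. Ergodic measures are dense for the full shift. Let $\nu_{wi}$ be an ergodic measure within $\varepsilon_n$ of this one.

Along the address of $z$ these measures converge to a measure $\mu_z$ with $\mu_z(F)=z$. Let $z\in Z_w$, with $w$ of length $n$. Iterating the construction shows that $\mu_z$ is within $2\varepsilon_n$ of $B_n\nu_w+(1-B_n)S(v')$ for some $|v'|\le6\sqrt d$. Since $\Pi\circ S=0$, it follows that
\[
\|\Pi(\mu_z)-B_n\Pi(\nu_w)\|_\QQ\le C\varepsilon_n.
\]
Points whose addresses share exactly $n$ initial digits are at least $r^{n+1}$ apart. So both estimates hold if $2C\varepsilon_n\le\varepsilon r^{2n+2}$.

It remains to ensure ergodicity. Let $(g_j)$ be dense in the unit ball of $C(X)$. At level $n\ge1$, choose a time for which the Birkhoff averages of $g_1,\dots,g_n$ have variance at most $1/n$ under each $\nu_w$ of that level. Take $\varepsilon_n$ so small that moving a measure by $2\varepsilon_n$ changes these variances by at most $1/n$. Their variances under $\mu_z$ are then at most $2/n+4(1-B_n)$, which tends to zero. Hence the conditional expectation of each $g_j$ on the invariant $\sigma$-algebra is $\mu_z$-almost everywhere constant, and $\mu_z$ is ergodic.
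\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Since $M(X,T)$ is infinite-dimensional, $\Pi$ is not constant on the open set $\{\mu:\mu(F)\in(0,1)^d\}$. Choose ergodic $\nu^\pm$ in this set with $\Pi(\nu^+)\ne\Pi(\nu^-)$. With $\varepsilon$ small, Lemma \ref{lem:lift} gives two continuous families $\mu_z^\pm$ with $\mu_z^+\ne\mu_z^-$ for all $z$. They form a compact set of ergodic measures homeomorphic to two copies of $Z$. Let $\Delta$ be the closed face that they span.

Choose $A$ so large that, for every $\psi\in\QQ$, the function
\[
e_\psi(z)=\frac{\Pi(\mu^+_z)(\psi)-\Pi(\mu^-_z)(\psi)}{2A}
\]
is $\kappa$-flat and bounded by $2$. Then choose $A'$ so that all the functions $c^\pm_\psi(z)=\Pi(\mu_z^\pm)(\psi)\mp Au(z)$ are $A'$-flat. By (S4) there is a continuous affine function $a$ on $\Delta$ with
\[
a(\mu_z^\pm)=-A'|z|^2\mp Au(z).
\]

Let $\psi\in\QQ$, and let $z_0$ satisfy $u(z_0)=e_\psi(z_0)$. Then $c_\psi^+(z_0)=c_\psi^-(z_0)$. Let $p$ be $2A'z_0$ minus the gradient of the affine function $v\mapsto S(v)(\psi)$. We have $|p|\le b$ for a constant $b$ independent of $\psi$ and $z_0$, and
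\[
a(\mu_z^\pm)+\mu_z^\pm(\psi+p\cdot F)=\text{const}-A'|z-z_0|^2+c^\pm_\psi(z).
\]
By flatness, both measures $\mu_{z_0}^\pm$ maximize $a(\mu)+\mu(\psi+p\cdot F)$ over $\Delta$.

The function
\[
h(\mu)=\min_{\psi\in\QQ,\ |p|\le b}\Bigl(\max_{\mu'\in\Delta}\bigl(a(\mu')+\mu'(\psi+p\cdot F)\bigr)-\mu(\psi+p\cdot F)\Bigr)
\]
is continuous and concave on $M(X,T)$, and $h\ge a$ on $\Delta$. Apply (S2), with a constant lower bound, and then (S1). We obtain $\phi\in C(X)$ with $\mu(\phi)=a(\mu)$ on $\Delta$ and $\mu(\phi)\le h(\mu)$ everywhere.

For $\psi,z_0,p$ as above, both $\mu_{z_0}^\pm$ now maximize $\phi+\psi+p\cdot F$ over all of $M(X,T)$. Hence $N(\phi+\psi)\supset\{u=e_\psi\}$ for every $\psi\in\QQ$, and Lemma \ref{lem:cantor} gives $\dim_HN(\phi+\psi)\ge s$. A set that contains a translate of every compact set cannot lie in a shy set.
\end{proof}

\subsection{An open set of counterexamples}

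\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
We first construct a convex body in $\R^{d+2}$ and then realize it as a feasible set.

Apply Lemma \ref{lem:cantor} with exponents increasing to $d-2$, and rescale. This gives Cantor sets $Z_j\subset(0,1)^d$, each at a distance $\delta_j>0$ from the union of the others, and $L_j$-flat functions $u_j:Z_j\to[-3,3]$. For every $t\in(-1,1)$, the set $Z(t)=\bigcup_ju_j^{-1}(t)$ has dimension at least $d-2$. Let $\varepsilon_j=\min(1,1/L_j,\delta_j^2/4)$. In coordinates $(v,x,y)\in\R^d\times\R\times\R$, let $P$ be the closed convex hull of the points
\[
(z,0,-|z|^2),\quad z\in[0,1]^d,\qquad\text{and}\qquad\bigl(z,\pm\varepsilon_j,-|z|^2\mp\varepsilon_ju_j(z)\bigr),\quad z\in Z_j.
\]
This is a compact convex set with non-empty interior.

Let $z_0\in Z(t)$. At the two kinds of points, the functional $y+tx+2z_0\cdot v-|z_0|^2$ takes the values
\[
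-|z-z_0|^2\qquad\text{and}\qquad-|z-z_0|^2\pm\varepsilon_j(t-u_j(z)).
\]
These are non-positive by the choice of $\varepsilon_j$, and they vanish when $z=z_0$. So $y+tx$ has more than one maximizer on the slice $P\cap\{v=z_0\}$.

Let $h$ be the support function of $P$. Let $\zeta$ be a Borel map from $[0,1]$ to the unit sphere of $\R^{d+2}$ that carries Lebesgue measure to the uniform distribution. Put $c=\int_0^1h(\zeta(\tau))\,d\tau>0$, and let $\nu_\tau$ be the Bernoulli measure with parameter $\tau$. For $a\in\R^{d+2}$ define
\[
\iota(a)=\frac1c\int_0^1\bigl(h(\zeta(\tau))-a\cdot\zeta(\tau)\bigr)\,\nu_\tau\,d\tau.
\]
This is an invariant signed measure of mass one, depending affinely on $a$. Pushing it forward by the limiting frequency of the symbol $1$ recovers the density in the integral. Hence $\iota$ is injective, and $\iota(a)\ge0$ if and only if $a\in P$.

Let $\C$ consist of the continuous functions annihilated by every $\iota(a)$. The linear span of $\iota(\R^{d+2})$ is finite-dimensional, so it is the whole annihilator of $\C$. Its elements of mass one are the measures $\iota(a)$. Therefore $M_\C(X,T)=\iota(P)$.

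Since $\iota$ is injective, the continuous linear map that sends $\phi$ to the function $a\mapsto\iota(a)(\phi)$ is onto the space of affine functions on $\R^{d+2}$. Choose $f_1,\dots,f_d$ that are sent to $v_1,\dots,v_d$, so that $\Rot=[0,1]^d$. Consider those $\phi$ whose coefficients $c_x,c_y$ of $x$ and $y$ satisfy $|c_x|<c_y$. They form a non-empty open subset of $C(X)$, and each of them has $N(\phi)\supset Z(c_x/c_y)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} E. M. Alfsen, \emph{Compact convex sets and boundary integrals}, Springer, 1971.

\bibitem{BC} P. Bernard and G. Contreras, \emph{A generic property of families of Lagrangian systems}, Ann. of Math. \textbf{167} (2008), 1099--1108.

\bibitem{BZ} J. Bochi and Y. Zhang, \emph{Ergodic optimization of prevalent super-continuous functions}, Int. Math. Res. Not. (2016), 5988--6017.

\bibitem{Bou} T. Bousch, \emph{La condition de Walters}, Ann. Sci. \'Ecole Norm. Sup. \textbf{34} (2001), 287--311.

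\bibitem{Bo1} R. Bowen, \emph{Markov partitions and minimal sets for Axiom A diffeomorphisms}, Amer. J. Math. \textbf{92} (1970), 907--918.

\bibitem{Bo2} R. Bowen, \emph{Equilibrium states and the ergodic theory of Anosov diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.

\bibitem{BQ} X. Bressaud and A. Quas, \emph{Rate of approximation of minimizing measures}, Nonlinearity \textbf{20} (2007), 845--853.

\bibitem{Co} G. Contreras, \emph{Ground states are generically a periodic orbit}, Invent. Math. \textbf{205} (2016), 383--412.

\bibitem{CLT} G. Contreras, A. O. Lopes and Ph. Thieullen, \emph{Lyapunov minimizing measures for expanding maps of the circle}, Ergodic Theory Dynam. Systems \textbf{21} (2001), 1379--1409.

\bibitem{GL} E. Garibaldi and A. O. Lopes, \emph{Functions for relative maximization}, Dyn. Syst. \textbf{22} (2007), 511--528.

\bibitem{GM} S. Guo and K. McGoff, \emph{Ergodic optimization with linear constraints}, arXiv:2608.02435.

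\bibitem{HKL} Z. Hao, I. Koval and Z. Li, \emph{Prevalence of the periodicity of maximizing measures}, arXiv:2611.34744.

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. \textbf{27} (1992), 217--238.

\bibitem{Je1} O. Jenkinson, \emph{Ergodic optimization}, Discrete Contin. Dyn. Syst. \textbf{15} (2006), 197--224.

\bibitem{Je2} O. Jenkinson, \emph{Every ergodic measure is uniquely maximizing}, Discrete Contin. Dyn. Syst. \textbf{16} (2006), 383--392.

\bibitem{LR} D. G. Larman and C. A. Rogers, \emph{Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body}, Proc. London Math. Soc. \textbf{23} (1971), 683--698.

\bibitem{Ma} R. Ma\~n\'e, \emph{Generic properties and problems of minimizing measures of Lagrangian systems}, Nonlinearity \textbf{9} (1996), 273--310.

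\bibitem{Mi} G. J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. \textbf{29} (1962), 341--346.

\bibitem{Mo1} I. D. Morris, \emph{Maximizing measures of generic H\"older functions have zero entropy}, Nonlinearity \textbf{21} (2008), 993--1000.

\bibitem{Mo2} I. D. Morris, \emph{Prevalent uniqueness in ergodic optimisation}, Proc. Amer. Math. Soc. \textbf{149} (2021), 1631--1639.

\bibitem{MS} S. Motonaga and M. Shinoda, \emph{Constrained ergodic optimization for generic continuous functions}, arXiv:2211.11932.

\bibitem{PZ1} D. Pavlica and L. Zaj\'\i\v{c}ek, \emph{Morse--Sard theorem for d.c. functions and mappings on $\R^2$}, Indiana Univ. Math. J. \textbf{55} (2006), 1195--1207.

\bibitem{PZ2} D. Pavlica and L. Zaj\'\i\v{c}ek, \emph{On the directions of segments and $r$-dimensional balls on a convex surface}, J. Convex Anal. \textbf{14} (2007), 149--167.

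\bibitem{Wh} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. \textbf{1} (1935), 514--517.

\end{thebibliography}

\end{document}
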